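\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Block Coordinate Descent Trains Deep Narrow Networks\\ on Which Back Propagation Stalls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted training makes the hidden activations of a deep network free variables and applies block coordinate descent (BCD). Its main motivation has been the belief that this removes the vanishing gradient problem. We prove that it does for residual ReLU networks with near-identity shortcuts and any width, down to one unit per layer. Start the activations on the straight lines from inputs to labels, and let the depth $N$ exceed a polynomial in the sample size, the dimension and the inverse separation of these lines. Then proximal BCD, in which every sub-problem is convex, converges to zero training loss at an R-linear rate that depends on $N$ only through $\log N$. With slightly damped shortcuts this gives a separation on almost every centered data set: BCD fits the data in $N$ iterations, while gradient descent from the same weights stays at the loss of a constant predictor for $\exp(N/\mathrm{polylog}\,N)$ iterations. We also identify what is learned. With identity shortcuts and slow weight updates, the trained network converges as $N\to\infty$ to an explicit flow matching model.
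\end{abstract}

\section{Introduction}
A deep neural network (DNN) is a long composition of simple layers. Back propagation multiplies the Jacobians of these layers, so a slight contraction in each of them can make the training signal exponentially small in the depth \cite{bengio,shamir}. Identity shortcuts ease the difficulty, but it returns when the shortcuts are scaled by a constant below one \cite{he}.

Lifted methods avoid the product of Jacobians. They introduce a variable for every hidden activation, penalize violations of the layer equations, and alternate between activations and weights \cite{mac,taylor,zb}. Zhang and Brand \cite{zb} wrote the ReLU as a projection and obtained a Tikhonov regularized objective whose sub-problems are convex. They argued that the resulting block coordinate descent (BCD) is free of vanishing gradients. Their analysis, like most later work, concerns stationary points. It cannot settle this claim, because a network that ignores its input may be stationary or exponentially close to it. What is needed is a proof that lifted training fits the data, at a cost that is not exponential in the depth, on networks where back propagation does not.

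{\bf Contributions:} We prove three results for residual ReLU networks of depth $N$, with shortcuts near the identity and any number $k\ge1$ of units per layer.
\begin{enumerate}
\item Proximal BCD, started with activations on straight lines from inputs to labels, converges to a global minimum with zero training loss. The required depth is polynomial, no width has to grow with the sample size, and the R-linear rate depends on $N$ only through $\log N$ (Thm.~\ref{thm:main}, Cor.~\ref{cor:random}). The same holds for plain gradient steps on the lifted variables.
\item With damped shortcuts, these methods fit almost every centered data set in $N$ iterations. From the same weights, gradient descent on the original loss needs $\exp(N/\mathrm{polylog}\,N)$ iterations to improve noticeably on a constant predictor (Thm.~\ref{thm:lower}, Cor.~\ref{cor:sep}).
\item With identity shortcuts and slow weight updates, the trained network converges to the flow of the minimum-norm kernel solution of the flow matching problem (Thm.~\ref{thm:flow}).
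\end{enumerate}

The proofs follow the residuals of the layer equations. The activation step spreads residuals along the depth, as a heat equation does. By itself it cannot remove a residual that is constant across layers. The weight step removes part of the residual in each layer, but only in $k$ directions of the sample space. So neither step is a strict contraction. However, a residual that survives the first step varies slowly with the depth, and such a residual is detected by some unit in every long enough window of layers. The two steps together therefore contract, at a rate set by the window length and not by $N$. This argument is local in the depth. It applies even when the initial objective grows almost linearly with $N$, as it does for damped shortcuts.

\subsection{Related Work}
{\bf (1) Stationary Points \emph{vs.} Global Minima:} Zeng \emph{et al.} \cite{zeng} proved convergence of BCD to stationary points for a broad class of lifted objectives. Akiyama \cite{akiyama} proved convergence to global minima when the inputs are linearly independent, so that there are at most as many samples as input dimensions. We know of no earlier global guarantee for a lifted method in which the input dimension and all widths stay fixed as the sample size grows.

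{\bf (2) Width \emph{vs.} Depth:} The standard global guarantees for gradient descent use widths that grow with the sample size \cite{allenzhu,du}. Deep narrow residual networks can interpolate by controllability \cite{cuchiero}, and Chizat \cite{chizat} showed that depth supplies an effective width during training. The convergence theorems of \cite{barboni,marion} for very deep residual networks rest on a local Polyak--\L{}ojasiewicz inequality, and need many features per layer together with a small enough initial loss. We need neither.

{\bf (3) Lifting \emph{vs.} Back Propagation:} Gradient descent on a lifted objective is also known as predictive coding \cite{whittington}. For linear networks, Innocenti \emph{et al.} showed that it makes certain degenerate saddles strict \cite{innocenti24}, and that it agrees with back propagation when the width is much larger than the depth \cite{innocenti26}. We treat nonlinear networks in the opposite regime. Our lower bound is in the spirit of Shamir's bound for scalar linear networks \cite{shamir}; the new side of the separation is the upper bound.

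{\bf (4) Lifting \emph{vs.} Flow Matching:} Flow matching regresses a velocity field on straight interpolating paths \cite{lipman,liu}. It has been adapted to supervised learning to avoid end-to-end gradients \cite{kim,noprop}. There the model at each depth must be rich enough to fit the velocity on its own. Our layers are far too small for that, and flow matching appears as the limit of BCD.

{\bf (5) Optimal Control \emph{vs.} Training:} Lifting is a form of multiple shooting \cite{bock}, where initializing the states by interpolation is customary. Under uniform controllability, decomposition methods for optimal control are known to converge near a solution at rates independent of the horizon \cite{na}. Our window condition is of this type, and is called persistent excitation in adaptive control. We do not assume a nearby solution or smooth dynamics. The exponential weights in our proof come from the method of Combes and Thomas \cite{combes}.

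\section{Lifted Objective for Deep Narrow Networks}
\subsection{Problem Setup}
{\bf Key Notations:} There are $m\ge2$ training pairs $(x_i,y_i)$ in the unit ball of $\R^d$, stored as the columns of $X$ and $Y$. We write $\|\cdot\|$ for the Euclidean or spectral norm. For matrices with $m$ columns we average over samples: $\ip{U}{V}=\mathrm{tr}(U^TV)/m$ and $|U|^2=\ip{U}{U}$. Thus
\[
|AU|\le\|A\|\,|U|,\qquad |UG|\le|U|\,\|G\|,\qquad \|UV^T\|_F\le m|U||V|,\qquad \|U^TV\|\le m|U||V|.
\]
A bar appends a row of ones, as in $\bar u=(u;1)$, and $\sigma=\max\{0,\cdot\}$ acts entry-wise. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

{\bf Network Architectures:} The network maps $h_0=x$ to $h_N=h_N(x)$ by
\begin{equation}\label{eq:net}
h_n=S_nh_{n-1}+A_n\,\sigma(W_n\bar h_{n-1}),\qquad n=1,\dots,N,
\end{equation}
where $N\ge3$. The shortcuts $S_n\in\R^{d\times d}$ are fixed. The outer weights $A_n\in\R^{d\times k}$ and inner weights $W_n\in\R^{k\times(d+1)}$ are trained. Together they form a vector $\theta$, with the Euclidean norm. We write $W_n'$ for $W_n$ without its last column, which holds the biases.

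{\bf Conventional Objective:} The training loss is $\ell(\theta)=\frac1{2m}\sum_i\|h_N(x_i)-y_i\|^2$.

{\bf Separation of the Data:} Let $\xi_i(s)=(1-s)x_i+sy_i$, and put
\[
\delta=\min\Big\{1,\ \min_{i\ne j}\ \min_{0\le s\le1}\|\xi_i(s)-\xi_j(s)\|\Big\}.
\]
We have $\delta>0$ unless $x_i-x_j$ and $y_i-y_j$ are linearly dependent for some $i\neq j$. For $d\ge2$ this covers almost every data set. Moreover, any data set with distinct inputs and labels of any dimension can be embedded as the pairs $(x_i;0)/\sqrt2$, $(x_i;y_i)/\sqrt2$. The paths are then at least $\min_{i\ne j}\|x_i-x_j\|/\sqrt2$ apart, whatever the labels are.

\subsection{An Exact Penalty for ReLU}
Zhang and Brand \cite{zb} replace the equation $P=\sigma(Z)$ by the penalty $\frac12|P-Z|^2$ with $P\ge0$. This penalty vanishes only if the layer is affine on the data, which biases training toward linear networks \cite{zach}. Following \cite{gu,li}, we subtract its minimum over $P\ge0$:
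\begin{equation}\label{eq:D}
D(P,Z)=\tfrac12|P-Z|^2-\tfrac12|\sigma(Z)-Z|^2=\tfrac12|P|^2-\ip{P}{Z}+\tfrac12|\sigma(Z)|^2 .
\end{equation}

\subsection{The Lifted Objective}
Introduce states $U_1,\dots,U_{N-1}\in\R^{d\times m}$ and nonnegative unit outputs $P_1,\dots,P_N\in\R^{k\times m}$. Fix $U_0=X$ and $U_N=Y$. Define
\[
Z_n=W_n\bar U_{n-1},\qquad R_n=U_n-S_nU_{n-1}-A_nP_n,\qquad E_n=P_n-\sigma(Z_n),
\]
and
\begin{equation}\label{eq:f}
f(U,P,\theta)=\sum_{n=1}^N\Big\{\tfrac12|R_n|^2+D(P_n,Z_n)\Big\}.
\end{equation}
The term $\frac12|R_N|^2$ is the squared loss at the output. Apart from the correction in Eq.~\ref{eq:D}, this is the Tikhonov regularized objective of \cite{zb}, written for the network in Eq.~\ref{eq:net}.

\begin{prop}\label{prop:convex}
(a) $f\ge0$, with equality if and only if $(U,P)$ is the forward pass of $\theta$ and $\ell(\theta)=0$.
(b) $f$ is convex in $\theta$.
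(c) If $\|W_n\|\le2$ for all $n$, then for every $U'$ the function $f+4\sum_n|U_n-U_n'|^2$ is strongly convex jointly in $(U,P)$.
\end{prop}
\begin{proof}
For (a), $D(P,Z)=\frac12|P-\sigma(Z)|^2+\ip{P}{\sigma(-Z)}$ is nonnegative and vanishes exactly at $P=\sigma(Z)$. Part (b) follows from the last expression in Eq.~\ref{eq:D}. For (c), write $D=\frac12|P-Z|^2+\frac12|\sigma(Z)|^2-\frac12|Z|^2$. The matrix $Z_1$ is constant, and $4|U_n-U'_n|^2-\frac12|Z_{n+1}|^2$ is a strongly convex quadratic in $U_n$. Adding $\frac12\sum_n|P_n-Z_n|^2$ gives a strongly convex quadratic in $(U,P)$. The remaining terms are convex.
\end{proof}

\section{Block Coordinate Descent Algorithm}
\subsection{Training}
Alg.~\ref{alg:bcd} alternates between all weights and all activations, with proximal terms as in \cite{zb}. It takes full steps, whereas \cite{zb} damps them by a summable sequence. The weight problem splits over layers, and the activation problem splits over samples.

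\begin{algorithm}[t]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{data $X,Y$, weights $\theta^{(0)}$, states $U^{(0)}$, step parameter $0<\eta\le1$}
\Output{network weights $\theta$}
$P_n^{(0)}\leftarrow\sigma(W_n^{(0)}\bar U_{n-1}^{(0)})$ for all $n$\;
\For{$t=0,1,\dots$}{
$\theta^{(t+1)}\leftarrow\arg\min_\theta\ f(U^{(t)},P^{(t)},\theta)+\frac1{2\eta}\|\theta-\theta^{(t)}\|^2$\;
$(U^{(t+1)},P^{(t+1)})\leftarrow\arg\min_{U,\,P\ge0}\ f(U,P,\theta^{(t+1)})+4\sum_n|U_n-U_n^{(t)}|^2$\;
}
\caption{Proximal BCD for the lifted objective}\label{alg:bcd}
\end{algorithm}

{\bf Standard Start:} We put $U_n^{(0)}=(1-\frac nN)X+\frac nNY$. All rows of all $W_n^{(0)}$ are independent copies of $(a^T,a_0)/\sqrt{5k}$, where $a$ is uniform on the unit sphere and $a_0$ is independent and uniform on $[-2,2]$. Hence $\|W_n^{(0)}\|\le1$. The outer weights are specified in each result. For $S_n=I$ and the common choice $A_n^{(0)}=0$ \cite{fixup}, these activations are exactly the minimizer of $f(\cdot,\cdot,\theta^{(0)})$.

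{\bf Gradient Variant:} We also analyze simultaneous gradient steps on $\frac12\sum_n|R_n|^2$, with $P_n=\sigma(Z_n)$ substituted. Throughout the paper $\tau=1/8$. Let $\hat E_n$ be the entry-wise product of $\sigma'(Z_n)$ and $A_n^TR_n$, with any convention $\sigma'(0)\in[0,1]$. For $\eta\le1/4$ the increments are
\begin{equation}\label{eq:grad}
\Delta A_n=\tfrac\eta mR_nP_n^T,\qquad \Delta W_n=\tfrac\eta m\hat E_n\bar U_{n-1}^T,\qquad
\Delta U_n=-\tau\big(R_n-S_{n+1}^TR_{n+1}-W_{n+1}'^{\,T}\hat E_{n+1}\big),
\end{equation}
the last for $1\le n<N$. Here each layer communicates only with its neighbors.

\subsection{Testing}\label{sec:test}
After training we discard $U$ and $P$ and evaluate Eq.~\ref{eq:net}. Nothing is retrained, and our bounds on $\ell$ refer to this ordinary forward pass.

To describe its value at a new input, let $K(u,v)=\E\,\sigma(W\bar u)^T\sigma(W\bar v)$, with $W$ drawn as in the standard start. Let $K_s=[K(\xi_i(s),\xi_j(s))]_{i,j}$, which is invertible when $\delta>0$ (Lemma~\ref{lem:random}). Define
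\begin{equation}\label{eq:v}
v_s(u)=(Y-X)\,K_s^{-1}\,\big[K(\xi_i(s),u)\big]_{i=1}^m .
\end{equation}
This is the field of least kernel norm that makes the flow matching loss $\sum_i\|v(\xi_i(s))-(y_i-x_i)\|^2$ zero. Let $\Phi(x)=u(1)$, where $\dot u(s)=v_s(u(s))$ and $u(0)=x$. Thm.~\ref{thm:flow} gives conditions under which the trained network converges to $\Phi$.

\section{Convergence Analysis}
\subsection{Preliminaries}
\begin{defi}[Exciting Start]\label{def:start}
Consider a start with $\|W_n^{(0)}\|\le1$ and $|U_n^{(0)}|\le1$ for all $n$. Let $G_n=\frac1m(P_n^{(0)})^TP_n^{(0)}\in\R^{m\times m}$, so that $0\preceq G_n\preceq2I$. For an integer $1\le b\le N$ and $0<\lambda\le1$, the start is \emph{$(b,\lambda)$-exciting} if $\frac1b\sum_{n\in J}G_n\succeq\lambda I$ for every set $J$ of $b$ consecutive layers. Its \emph{gap} and \emph{defect} are
\[
g=\lambda\min\{\eta,b^{-2}\},\qquad
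\eps_0=\max_n\max\big\{\|S_n-I\|,\ \|A_n^{(0)}\|,\ |U_n^{(0)}-U_{n-1}^{(0)}|\big\}.
\]
\end{defi}

\begin{defi}[Regular Point]
A point $(U,P,\theta)$ is \emph{$\eps$-regular} if, for every $n$, we have $|E_n|\le\|A_n\||R_n|$ and each of
$\|S_n-I\|$, $\|A_n\|$, $\|W_n-W_n^{(0)}\|$, $|U_n-U_n^{(0)}|$ and $|R_n|$ is at most $\eps$.
\end{defi}

A sequence converges \emph{R-linearly} if its distance to its limit is bounded by a geometrically decaying sequence.

For sequences $R=(R_1,\dots,R_N)$ we use $\ip{R}{R'}=\sum_n\ip{R_n}{R'_n}$, with norm $\|R\|_2$. Two positive semidefinite operators act on them:
\[
(\cG R)_n=R_nG_n,\qquad (\cL R)_n=\sum_{1\le j\le N,\ |j-n|=1}(R_n-R_j).
\]
The second is the Laplacian of a path. It satisfies $\ip{R}{\cL R}=\sum_{n<N}|R_n-R_{n+1}|^2$, and as an $N\times N$ matrix it has eigenvalues $4\sin^2(\pi j/2N)$, $0\le j<N$. In particular $\tau\cL\preceq\frac12I$.

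\begin{lemma}[Matrix Chernoff Bound \cite{tropp}]\label{lem:chernoff}
Let $G_1,\dots,G_b$ be independent random $m\times m$ matrices with $0\preceq G_n\preceq 2I$ and $\sum_n\E G_n\succeq\mu I$, $\mu>0$. Then $\sum_nG_n\succeq\frac\mu2I$ with probability at least $1-me^{-\mu/16}$.
\end{lemma}

\subsection{Convergence to Global Minima}
We first show that $\cL$ and $\cG$ together have a spectral gap that does not involve $N$.

\begin{lemma}\label{lem:gap}
For a $(b,\lambda)$-exciting start,
\begin{equation}\label{eq:poincare}
\lambda I\preceq4\cG+8b^2\cL .
\end{equation}
Consequently $(I+\tau\cL)^{-1}(I+\eta\cG)^{-1}$ has norm at most $1-g/200$. If $\eta\le1/4$, so does $I-\eta\cG-\tau\cL$.
\end{lemma}
\begin{proof}
Fix a window $J$ of $b$ consecutive layers, and let $V_J$ be the sum of $|R_n-R_{n+1}|^2$ over adjacent pairs in $J$. For $j,n\in J$ we have $|R_j-R_n|^2\le bV_J$. Hence
\[
\lambda|R_j|^2\le\frac1b\sum_{n\in J}\ip{R_j}{R_jG_n}\le\frac2b\sum_{n\in J}\ip{R_n}{R_nG_n}+4bV_J .
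\]
Sum over $j\in J$, and then over a family of windows that covers each layer once or twice. This gives Eq.~\ref{eq:poincare}. Multiplying it by $\min\{\eta,b^{-2}\}$ gives $\eta\cG+\tau\cL\succeq\frac g{64}I$. For $\eta\le1/4$ we also have $\eta\cG+\tau\cL\preceq I$, which proves the last claim.

Now let $R=(I+\eta\cG)\tilde R$ and $\tilde R=(I+\tau\cL)R'$. Then $\|R\|_2^2\ge\|\tilde R\|_2^2+\eta\ip{\tilde R}{\cG\tilde R}$. Since $1-(1+z)^{-2}\ge z$ on $[0,\frac12]$, also $\|\tilde R\|_2^2\ge\|R'\|_2^2+\tau\ip{\tilde R}{\cL\tilde R}$. Therefore
$\|R\|_2^2\ge\|R'\|_2^2+\frac g{64}\|\tilde R\|_2^2\ge(1+\frac g{64})\|R'\|_2^2$. Finally $(1+g/64)^{-1/2}\le1-g/200$ for $g\le1$.
\end{proof}

The next lemma compares one iteration with these linear maps. It makes no assumption on the signs of the pre-activations, which may change freely.

\begin{lemma}\label{lem:step}
There is an absolute $\eps_*\in(0,\frac12]$ with the following property. Apply one iteration of Alg.~\ref{alg:bcd}, or of the gradient variant, to an $\eps$-regular point with $\eps\le\eps_*$. Mark new values by $+$ and increments by $\Delta$, and let $\mu_n=\sum_{|j-n|\le1}(|R_j|+|R_j^+|)$. Then
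\begin{equation}\label{eq:move}
\|\Delta A_n\|_F+\|\Delta W_n\|_F+|\Delta U_n|=O(\mu_n),\qquad |E_n^+|\le\|A_n^+\||R_n^+|.
\end{equation}
For Alg.~\ref{alg:bcd} both sub-problems are strongly convex, and the residual $\tilde R$ between the two half-steps satisfies
\begin{equation}\label{eq:rec}
R_n=\big((I+\eta\cG)\tilde R\big)_n+O(\eps\mu_n),\qquad \tilde R_n=\big((I+\tau\cL)R^+\big)_n+O(\eps\mu_n).
\end{equation}
For the gradient variant, put $\tilde R=R$; then
\begin{equation}\label{eq:recgrad}
R_n^+=\big((I-\eta\cG-\tau\cL)R\big)_n+O(\eps\mu_n).
\end{equation}
In both cases
\begin{equation}\label{eq:dA}
\big\|\Delta A_n-\tfrac\eta m\tilde R_n(P_n^{(0)})^T\big\|_F=O(\eps\mu_n).
\end{equation}
\end{lemma}
\begin{proof}
Regularity gives $|\bar U_{n-1}|\le2$ and $|Z_n-Z_n^{(0)}|\le3\eps$. Hence $|P_n-P_n^{(0)}|\le4\eps$, $|P_n|=O(1)$ and $\|\frac1mP_n^TP_n-G_n\|=O(\eps)$.

\emph{Weight step.} Optimality in $A_n$ reads $\Delta A_n=\frac\eta m\tilde R_nP_n^T$. So
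\[
R_n=\tilde R_n+\Delta A_nP_n=\tilde R_n\big(I+\tfrac\eta mP_n^TP_n\big),\qquad |\tilde R_n|\le|R_n|.
\]
This proves Eq.~\ref{eq:dA} and the first half of Eq.~\ref{eq:rec}. It also gives $\|\Delta A_n\|_F=O(|R_n|)$, and so $\|A_n^+\|=O(\eps)$. The gradient of $D(P_n,W_n\bar U_{n-1})$ in $W_n$ is $-\frac1mE_n\bar U_{n-1}^T$. A proximal step on a differentiable convex function has length at most $\eta$ times the gradient norm at its starting point. Thus $\|\Delta W_n\|_F\le2|E_n|\le2\eps|R_n|$. In particular $\|W_n^+\|\le2$, and Prop.~\ref{prop:convex} gives the strong convexity.

\emph{Activation step.} The gradient of $f$ in $P_n$ is $P_n-Z_n-A_n^TR_n$. Optimality over $P_n\ge0$ therefore gives
$P_n^+=\sigma\big(Z_n^++(A_n^+)^TR_n^+\big)$, and hence $|E_n^+|\le\|A_n^+\||R_n^+|$. For $1\le n<N$, optimality in $U_n$ gives
\[
\Delta U_n=-\tau\big(R_n^+-S_{n+1}^TR_{n+1}^+-(W_{n+1}'^{\,+})^TE_{n+1}^+\big)
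=-\tau(R_n^+-R_{n+1}^+)+O(\eps|R_{n+1}^+|).
\]
Recall that $\Delta U_0=\Delta U_N=0$. For all $1\le n\le N$ we get $|\Delta U_{n-1}|+|\Delta U_n|=O(\mu_n)$ and
\[
\Delta U_n-S_n\Delta U_{n-1}=-\tau(\cL R^+)_n+O(\eps\mu_n).
\]
Since $\sigma$ is 1-Lipschitz,
$|\Delta P_n|\le2|\Delta U_{n-1}|+2\|\Delta W_n\|+|E_n^+|+|E_n|=O(\mu_n)$.
Substituting in $R_n^+=\tilde R_n+\Delta U_n-S_n\Delta U_{n-1}-A_n^+\Delta P_n$ proves the second half of Eq.~\ref{eq:rec}.

\emph{Gradient variant.} Here $E_n=E_n^+=0$ and $|\hat E_n|\le\eps|R_n|$. So Eq.~\ref{eq:grad} gives Eqs.~\ref{eq:move} and \ref{eq:dA} directly. As above, it also gives $\|A_n^+\|=O(\eps)$, $|\Delta P_n|=O(\mu_n)$ and
$\Delta U_n-S_n\Delta U_{n-1}=-\tau(\cL R)_n+O(\eps\mu_n)$. Eq.~\ref{eq:recgrad} follows from
$R_n^+=R_n-\Delta A_nP_n+\Delta U_n-S_n\Delta U_{n-1}-A_n^+\Delta P_n$.
\end{proof}

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all $m,d,k,N$. Suppose that the start is $(b,\lambda)$-exciting and $\eps_0\le cg^{5/2}$. Put $\eps=C\eps_0g^{-3/2}$. Then, for Alg.~\ref{alg:bcd} and for the gradient variant,
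\begin{enumerate}
\item every iterate is $\eps$-regular, $\eps\le\eps_*$, and $\max_n|R_n^{(t)}|\le g\eps\,(1-g/400)^t$;
\item the iterates converge R-linearly to a global minimum, at which $f=\ell=0$;
\item the training loss satisfies $\ell(\theta^{(t)})\le\exp(10\eps N-gt/200)$.
\end{enumerate}
\end{thm}
\begin{proof}
1. \emph{Contraction near one layer.} Let $c_1\le\eps_*$ be a small absolute constant, fixed below. Fix a layer $j$, put $\omega_n=e^{-c_1g|n-j|}$, and write $(\omega R)_n=\omega_nR_n$. Consider one iteration from an $\eps$-regular point with $\eps\le c_1g$. Multiplication by $\omega$ commutes with $\cG$. Neighboring weights have ratio $1+O(c_1g)$, so for $V=R$ and $V=R^+$,
\[
\omega_n(\cL V)_n-\big(\cL(\omega V)\big)_n=\sum_{|n'-n|=1}(\omega_{n'}-\omega_n)V_{n'}=O(c_1g\,\omega_n\mu_n).
\]
Also $(\sum_n\omega_n^2\mu_n^2)^{1/2}=O(\|\omega R\|_2+\|\omega R^+\|_2)$. For Alg.~\ref{alg:bcd}, eliminate $\tilde R_n$ from Eq.~\ref{eq:rec} and multiply by $\omega_n$. This gives
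\[
(I+\tau\cL)(\omega R^+)=(I+\eta\cG)^{-1}(\omega R)+e,\qquad \|e\|_2=O(c_1g)\big(\|\omega R\|_2+\|\omega R^+\|_2\big).
\]
For the gradient variant, Eq.~\ref{eq:recgrad} gives $\omega R^+=(I-\eta\cG-\tau\cL)(\omega R)+e$ with the same bound on $e$. Fix $c_1$ so that the factor $O(c_1g)$ is at most $g/800$. By Lemma~\ref{lem:gap}, in both cases
\begin{equation}\label{eq:contract}
\|\omega R^+\|_2\le\frac{1-3g/800}{1-g/800}\,\|\omega R\|_2\le\Big(1-\frac g{400}\Big)\|\omega R\|_2 .
\end{equation}

\emph{Induction.} Initially $E_n=0$ and $|R_n^{(0)}|\le4\eps_0$, and we have $\sum_n\omega_n^2=O(1/g)$. Suppose that iterates $0,\dots,t$ are $\eps$-regular with $\eps\le c_1g$. Since $\omega_j=1$ and $j$ is arbitrary, Eq.~\ref{eq:contract} yields
\[
\max_j|R_j^{(s)}|\le C_2\,\eps_0g^{-1/2}(1-g/400)^s\qquad(0\le s\le t+1).
\]
Summing Eq.~\ref{eq:move} over these iterations shows that each of $A_n$, $W_n$ and $U_n$ has moved by at most $C_3\eps_0g^{-3/2}$. The constants $C_2\ge4$ and $C_3$ are absolute and do not depend on $C$. Set $C=C_2+C_3+1$ and $c=c_1/C$. Then $\eps\le c_1g$, iterate $0$ is $\eps$-regular, and so is iterate $t+1$. This closes the induction.

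2. By part 1 and Eq.~\ref{eq:move}, the increments of $U$ and $\theta$ decay geometrically, and so do $R_n$ and $E_n$. Hence $(U,P,\theta)$ converges R-linearly to a point with all $R_n=0$ and $E_n=0$. Prop.~\ref{prop:convex}(a) applies.

3. Let $H_n$ be the matrix of forward states of $\theta^{(t)}$ on $X$, and take all other variables at iterate $t$. Each layer is $(1+3\eps)$-Lipschitz, so
\[
|H_n-U_n|\le(1+3\eps)|H_{n-1}-U_{n-1}|+|R_n|+\|A_n\||E_n| .
\]
The last two terms total at most $2|R_n|$. Since $H_0=U_0$ and $U_N=Y$, we obtain
$|H_N-Y|\le2N\eps\,e^{3\eps N}e^{-gt/400}\le e^{5\eps N-gt/400}$.
\end{proof}

It remains to check the hypothesis for the standard start.

\begin{lemma}\label{lem:random}
Let $\delta>0$ and $\lambda_*=\delta^3/(7680\,m^5d^{3/2})$. Then $\frac1mK_s\succeq\lambda_*I$ for all $s\in[0,1]$. If $b=\lceil16\lambda_*^{-1}\log(mN^2)\rceil\le N$, the standard start is $(b,\lambda_*/2)$-exciting with probability at least $1-1/N$.
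\end{lemma}
\begin{proof}
Write $u_j=\xi_j(s)$. For a unit vector $z\in\R^m$,
\[
z^TK_sz=\tfrac15\,\E\Big(\sum_jz_j\,\sigma(a^Tu_j+a_0)\Big)^2 .
\]
Choose $i$ with $z_i^2\ge1/m$, and put $w=\delta/(2m\sqrt d)$. For any unit vector $e$ we have $\Pr(|a^Te|\le t)\le t\sqrt d$. So with probability at least $1/2$, $|a^T(u_i-u_j)|\ge w$ for all $j\ne i$. Fix such an $a$, and let $a_0$ range over the interval of radius $w$ around $-a^Tu_i$, which lies in $[-2,2]$. On this interval all terms with $j\ne i$ are affine in $a_0$. The squared distance in $L^2[-w,w]$ from $\sigma$ to the affine functions is $w^3/24$. Hence
$z^TK_sz\ge\frac15\cdot\frac12\cdot\frac14\cdot\frac{w^3}{24m}=m\lambda_*$.

The matrices $G_n$ are independent, and $\E G_n=\frac1mK_{(n-1)/N}$. By Lemma~\ref{lem:chernoff}, each of the at most $N$ windows fails with probability at most $N^{-2}$.
\end{proof}

\begin{cor}\label{cor:random}
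Let $\delta>0$, $k\ge1$, $\eta=1/4$ and $\chi=(md/\delta)^{C'}$, where $C'$ is a large absolute constant. Use the standard start, and suppose that
\[
\max\Big\{\frac1N,\ \max_n\|S_n-I\|,\ \max_n\|A_n^{(0)}\|\Big\}\le\frac1{\chi\log^5N}.
\]
With probability at least $1-1/N$, the conclusions of Thm.~\ref{thm:main} hold with $1/g\le\chi\log^2N$. For every $0<\nu<1$ we then have $\ell(\theta^{(t)})\le\nu$ as soon as
\[
t\ge N+\chi\log^2N\,\log(1/\nu).
\]
If $S_n=I$ and $A_n^{(0)}=0$, the first term $N$ can be replaced by $\chi\log^5N$.
\end{cor}
\begin{proof}
With $b$ from Lemma~\ref{lem:random}, $1/g=2b^2/\lambda_*\le(md/\delta)^{O(1)}\log^2N$. Also $\eps_0\le2/(\chi\log^5N)$. For large $C'$ this gives $b\le N$ and $\eps_0\le cg^{5/2}$. By Thm.~\ref{thm:main}, it suffices that $t\ge2000C\eps_0g^{-5/2}N+200g^{-1}\log(1/\nu)$. Both bounds follow, the second because $\eps_0\le2/N$ in that case.
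\end{proof}

For fixed data and large $N$, the corollary allows arbitrary initial outer weights of size $N^{-\gamma}$, for any $\gamma>0$. This includes the range $\gamma<1/2$, in which independent random weights typically make states and gradients explode \cite{scaling}.

\subsection{Separation from Back Propagation}
We now damp the shortcuts and run descent methods on $\ell$ itself. If the labels are centered, the best constant predictor has loss $\frac12|Y|^2$.

\begin{thm}\label{thm:lower}
Let $S_n=(1-\beta)I$ with $0<\beta\le\frac12$, $A_n^{(0)}=0$, $\|W_n^{(0)}\|\le1$ and $\sum_iy_i=0$. A sequence $\theta^{(t)}$ that starts at these weights satisfies
\begin{equation}\label{eq:stall}
\ell(\theta^{(t)})\ge\tfrac12|Y|^2-e^{-\beta N/2}\qquad\text{for all }t\le T
\end{equation}
in each of the following cases.
\begin{enumerate}
\item Every step obeys $\ell(\theta^{(t+1)})\le\ell(\theta^{(t)})-\frac1{2\alpha}\|\theta^{(t+1)}-\theta^{(t)}\|^2$, where $0<\alpha\le\beta^2N/144$. Here $T=\beta^2Ne^{\beta N/2}/(216\alpha)$.
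\item The sequence is gradient descent on $\ell$ with step sizes in $[0,2\beta]$. Here $T=cN^{-3/2}e^{\beta N/4}$.
\item The length of each step is at most $\Gamma$ times the largest norm of the gradients computed so far. Each gradient is back-propagated at an iterate, on an arbitrary mini-batch, after the batch mean of the output errors has been subtracted. Here $T=c\,\Gamma^{-1}N^{-1/2}e^{\beta N/4}$.
\end{enumerate}
In cases 2 and 3 we also assume that every initial bias has magnitude at least $C\sqrt Ne^{-\beta N/4}$.
\end{thm}

Case 1 contains line search methods with sufficient decrease and exact proximal steps on $\ell$. It also contains gradient flow up to time $\alpha T$, because $\frac{d}{dt}\ell=-\|\dot\theta\|^2$ almost everywhere along that flow \cite{davis}. Case 3 contains stochastic, momentum and damped adaptive methods, when an output offset is fitted on each batch.

\begin{proof}
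Put $\zeta=e^{-\beta N/2}$. If a network is $\zeta$-Lipschitz, its output matrix $H_N$ differs by at most $\zeta$ in $|\cdot|$ from a matrix with equal columns. The labels are centered, so $\ip{H_N}{Y}\le\zeta$ and $\ell\ge\frac12|Y|^2-\zeta$. It therefore suffices to show that the iterates remain $\zeta$-Lipschitz.

1. Let $r=\beta\sqrt N/3$. If $\|\theta-\theta^{(0)}\|\le r$, then $\sum_n\|A_n\|\|W_n\|\le\sqrt Nr+r^2/2\le\beta N/2$. The Lipschitz constant is then at most $\prod_n(1-\beta+\|A_n\|\|W_n\|)\le\zeta$. Initially $H_N=(1-\beta)^NX$, so $\ell(\theta^{(0)})\le\min\{2,\frac12|Y|^2+2\zeta\}$. Suppose that $\theta^{(t)}$ is in this ball and $t\le T$. The loss has then dropped by at most $3\zeta$, and by Cauchy--Schwarz
\[
\|\theta^{(t)}-\theta^{(0)}\|^2\le t\sum_{s<t}\|\theta^{(s+1)}-\theta^{(s)}\|^2\le6\alpha t\zeta\le r^2/4 .
\]
The next step has squared length at most $4\alpha\le r^2/4$. So $\theta^{(t+1)}$ is also in the ball.

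2. Now let $r=e^{-\beta N/4}$ and $\rho=\sqrt Nr$. Biases are at most $1$ in magnitude, so our assumption makes $\rho\le1/C$ small. Suppose that $\|\theta-\theta^{(0)}\|\le r$. Then $\|W_n\|\le2$ and $\sum_n\|A_n\|\le\rho$. Any $j$ consecutive layers have Lipschitz constant at most $(1-\beta)^je^{4\rho}\le2(1-\beta)^j$. Expanding the product shows that their back-propagated Jacobian is $(1-\beta)^j(I+O(\rho))$. In particular the network is $\zeta$-Lipschitz. Let $h_{i,n}$ be the forward states of $x_i$ and $p_{i,n}=\sigma(W_n\bar h_{i,n-1})$. Induction on $n$ gives $\|h_{i,n}\|\le2$ and
\begin{equation}\label{eq:unroll}
h_{i,n}=(1-\beta)^nx_i+\sum_{j\le n}(1-\beta)^{n-j}A_jp_{i,j}=(1-\beta)^nx_i+O(\rho).
\end{equation}

Let $B_{i,n}$ be the back-propagated derivative of $h_{i,N}$ with respect to $(A_n,W_n)$. Let $q_n$ be the ReLU of the initial bias vector of layer $n$. Define linear maps $B_n(\Delta A,\Delta W)=(1-\beta)^{N-n}\Delta A\,q_n$ and $B=(B_1,\dots,B_N)$. Then $\|B\|^2\le\sum_n(1-\beta)^{2(N-n)}\le1/\beta$. We claim that
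\begin{equation}\label{eq:B}
B_{i,n}=B_{1,n}+O(r^2),\qquad B_{1,n}=B_n+O(\rho),\qquad h_{i,N}=B(\theta-\theta^{(0)})+O(\rho^2).
\end{equation}
If $n-1<N/2$, then $(1-\beta)^{N-n}\le2r^2$, so $B_{i,n}$ and $B_n$ are both $O(r^2)$. If $n-1\ge N/2$, then $h_{i,n-1}=O(\rho)$ by Eq.~\ref{eq:unroll}. The pre-activations of this and all later layers are within $O(\rho)$ of their initial biases, and so have the same signs for all $i$. Moreover $p_{i,n}=q_n+O(\rho)$, and $h_{i,n-1}-h_{1,n-1}=O(r^2)$ by the Lipschitz bound. Together with $\|A_n\|\le\rho$, these facts give the first two claims. The third follows on replacing $p_{i,j}$ by $q_j$ in Eq.~\ref{eq:unroll} with $n=N$, treating the two ranges of $j$ in the same way.

Block $n$ of the gradient is $\frac1m\sum_iB_{i,n}^T(h_{i,N}-y_i)$. By Eq.~\ref{eq:B} and $\sum_iy_i=0$, it equals $B_n^TB(\theta-\theta^{(0)})+O(\rho^2)$. Thus
\[
\nabla\ell(\theta)=B^TB(\theta-\theta^{(0)})+O(N^{3/2}r^2).
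\]
For $0\le\alpha\le2\beta$ we have $\|I-\alpha B^TB\|\le1$. So each step increases $\|\theta-\theta^{(0)}\|$ by $O(N^{3/2}r^2)$, and the iterates stay in the ball of radius $r$ for $cN^{-3/2}/r$ steps.

3. In the same ball, the centered errors are bounded and sum to zero. By the first claim in Eq.~\ref{eq:B}, every gradient has norm $O(\sqrt Nr^2)$. So the iterates stay in the ball for $c/(\Gamma\sqrt Nr)$ steps.
\end{proof}

\begin{cor}\label{cor:sep}
Fix $k\ge1$ and a data set with $\delta>0$ and centered labels. Let $S_n=(1-\beta)I$ with $\beta=\log^{-6}N$. Use the standard start with $A_n^{(0)}=0$, and let $\eta=1/4$. With probability tending to one as $N\to\infty$,
\begin{enumerate}
\item Alg.~\ref{alg:bcd} and the gradient variant reach $\ell\le\exp(-\Omega(N/\log^2N))$ after $N$ iterations, where the implied constant depends on the data;
\item from the same weights, every method in Thm.~\ref{thm:lower} (with $\alpha\le1$ in case 1 and $\Gamma\le N^{O(1)}$ in case 3) has $\ell\ge\frac12|Y|^2-o(1)$ during its first $\exp\big(N/(5\log^6N)\big)$ iterations.
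\end{enumerate}
\end{cor}
\begin{proof}
By Lemma~\ref{lem:random}, $g=\Theta(\log^{-2}N)$. For large $N$ we have $\eps_0=\beta=o(g^{5/2})$, and so $\eps=o(g)$. Apply part 3 of Thm.~\ref{thm:main} with $t=N$. With probability $1-O(1/N)$ all $kN$ biases have magnitude at least $N^{-2}$, so Thm.~\ref{thm:lower} applies as well.
\end{proof}

By the proof of Thm.~\ref{thm:lower}, every network that fits these data is at distance more than $\beta\sqrt N/3$ from the initial weights. The lifted methods therefore cross a plateau of $\ell$ whose radius tends to infinity. They do so by moving all layers a little at the same time.

\subsection{The Trained Network at Large Depth}
In this subsection the data and $k$ are fixed, and constants may depend on them. We write $O_P$ for a bound that holds in probability.

\begin{thm}\label{thm:flow}
Let $\delta>0$ and $S_n=I$, and use the standard start with $A_n^{(0)}=0$. Let $N\to\infty$ with $\eta\log^2N\to0$ and $N\eta^3\to\infty$. With probability tending to one, Alg.~\ref{alg:bcd} converges to an interpolating network $h_N^\infty$. For every $x\in\R^d$,
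\[
\|h_N^\infty(x)-\Phi(x)\|=O_P\Big(\eta^{1/4}+\frac1{N\eta^3}\Big),
\]
where $\Phi$ is the flow of Eq.~\ref{eq:v}. The same holds for the gradient variant. For $\eta=N^{-4/13}$ the error is $O_P(N^{-1/13})$.
\end{thm}
\begin{proof}
Put $\kappa=\eta^{1/4}+1/(N\eta^3)$ and $\|V\|_{\rm av}=\|V\|_2/\sqrt N$. We work on the event of Lemma~\ref{lem:random}; expectations below are unconditional. For large $N$ we have $\eta\le b^{-2}$, so $g=\lambda_*\eta/2$. Since $\eps_0\le2/N$, Thm.~\ref{thm:main} applies with $\eps=O(N^{-1}\eta^{-3/2})$. In particular $\eps$ and $N\eps^2$ are $O(\kappa)$.

1. \emph{An equation for the learned weights.} Let $\cL'=I-(I+\tau\cL)^{-1}$ for Alg.~\ref{alg:bcd}, and $\cL'=\tau\cL$ for the gradient variant. In both cases $\frac1{12}\cL\preceq\cL'\preceq\frac18\cL$. Eq.~\ref{eq:rec} or Eq.~\ref{eq:recgrad} gives
\[
R^{(t)}-R^{(t+1)}=(\eta\cG+\cL')\tilde R^{(t)}+e^{(t)},\qquad \|e^{(t)}\|_{\rm av}=O\big(\eps\max_n\mu_n^{(t)}\big).
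\]
By Thm.~\ref{thm:main}, $\sum_t\max_n\mu_n^{(t)}=O(\eps)$. Define $\Lambda=N\eta\sum_t\tilde R^{(t)}$ and $\cM=\cG+\cL'/\eta$. Summing the last display and Eq.~\ref{eq:dA} over $t$ yields
\begin{equation}\label{eq:Lambda}
\|\cM\Lambda-NR^{(0)}\|_{\rm av}=O(\kappa),\qquad A_n^\infty=\tfrac1{mN}\Lambda_n(P_n^{(0)})^T+O(\eps^2),
\end{equation}
where $NR_n^{(0)}=Y-X$ for every $n$.

2. \emph{Averaging over layers.} Let $s_n=(n-1)/N$ and $\Lambda_n^*=(Y-X)(\E G_n)^{-1}=m(Y-X)K_{s_n}^{-1}$. The matrix $K_s$ is Lipschitz in $s$, and uniformly positive definite by Lemma~\ref{lem:random}. So $|\Lambda_n^*|=O(1)$ and $|\Lambda_n^*-\Lambda_{n+1}^*|=O(1/N)$. Put $\Xi=\Lambda-\Lambda^*$ and $F_n=\Lambda_n^*(\E G_n-G_n)$. Then
\begin{equation}\label{eq:Xi}
\cM\Xi=F-\cL'\Lambda^*/\eta+e,\qquad\|e\|_{\rm av}=O(\kappa).
\end{equation}
Let $Q=I+\cL/\eta$. By Eq.~\ref{eq:poincare} and $b^2\le1/\eta$, we have $\cM\succeq c'Q$ for a constant $c'>0$. Pair Eq.~\ref{eq:Xi} with $\Xi$ and apply Cauchy--Schwarz to each term, using the form $\cL'$ for the middle one. This gives
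\[
\|\Xi\|_{\rm av}\le\|Q^{1/2}\Xi\|_{\rm av}=O\Big(\|Q^{-1/2}F\|_{\rm av}+\frac1{N\sqrt\eta}+\kappa\Big).
\]
The $F_n$ are independent, centered and bounded. So only the diagonal entries of the $N\times N$ matrix $Q^{-1}$ contribute to $\E\ip{F}{Q^{-1}F}$. Using $\sin(\pi j/2N)\ge j/N$,
\[
\E\|Q^{-1/2}F\|_{\rm av}^2=O\Big(\frac{\mathrm{tr}\,Q^{-1}}N\Big)=O\Big(\frac1N\sum_{j=0}^{N-1}\frac1{1+4j^2/(N^2\eta)}\Big)=O\Big(\frac1N+\sqrt\eta\Big).
\]
Hence $\|\Xi\|_{\rm av}=O_P(\kappa)$. Define $A_n^*=\frac1{mN}\Lambda_n^*(P_n^{(0)})^T$, which has norm $O(1/N)$. By Eq.~\ref{eq:Lambda},
\begin{equation}\label{eq:Aclose}
\sum_n\|A_n^\infty-A_n^*\|=O_P(\kappa),\qquad\sum_n\|A_n^\infty\|=O_P(1).
\end{equation}

3. \emph{The forward pass.} The field $v_s(u)$ is uniformly Lipschitz in $u$, and Lipschitz in $s$ on bounded sets. Let $u_n=u(n/N)$ be its trajectory from $x$, which is deterministic and bounded. Let $h_n$ be the states of the trained network on $x$. Then
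\begin{align*}
h_n-u_n={}&\sum_{j\le n}A_j^\infty\big[\sigma(W_j^\infty\bar h_{j-1})-\sigma(W_j^\infty\bar u_{j-1})\big]
+\sum_{j\le n}\big[A_j^\infty\sigma(W_j^\infty\bar u_{j-1})-A_j^*\sigma(W_j^{(0)}\bar u_{j-1})\big]\\
&+\sum_{j\le n}\big[A_j^*\sigma(W_j^{(0)}\bar u_{j-1})-\tfrac1Nv_{s_j}(u_{j-1})\big]
+\Big[x+\tfrac1N\sum_{j\le n}v_{s_j}(u_{j-1})-u_n\Big].
\end{align*}
The first sum has norm at most $2\sum_{j\le n}\|A_j^\infty\|\|h_{j-1}-u_{j-1}\|$. The second is $O_P(\kappa)$ uniformly in $n$, by Eq.~\ref{eq:Aclose} and $\|W_j^\infty-W_j^{(0)}\|\le\eps$. In the third, term $j$ depends only on $W_j^{(0)}$ and has norm $O(1/N)$. It has mean zero by the definitions of $K$ and $v_s$. Kolmogorov's maximal inequality bounds all its partial sums by $O_P(N^{-1/2})$. The last bracket is a Riemann sum error of size $O(1/N)$. The discrete Gr\"onwall inequality now gives
$\|h_N-u_N\|\le\exp(2\sum_j\|A_j^\infty\|)\,O_P(\kappa)=O_P(\kappa)$.
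\end{proof}

\section{Conclusion}
We have shown that lifting can remove the vanishing gradient problem, as Zhang and Brand expected. For residual ReLU networks of any width, the activation step and the weight step together contract the residuals at a rate that is nearly independent of the depth. This gives convergence to global minima, an almost exponential separation from back propagation, and an explicit flow matching limit for the trained network.

The results have limits. They need shortcuts near the identity, small initial outer weights and a slowly varying initial path, so they do not cover the randomly initialized activations of \cite{zb}. The polynomial $\chi$ is large and has not been optimized, and the iteration counts assume exact arithmetic. The lower bound covers stochastic methods only in the form of case 3 of Thm.~\ref{thm:lower}. Finally, we prove no bound on the test error. In the setting of Thm.~\ref{thm:flow}, that question is now one about the explicit map $\Phi$.

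{\small
\begin{thebibliography}{99}
\bibitem{akiyama} S.~Akiyama. Block coordinate descent for neural networks provably finds global minima. In \emph{NeurIPS}, 2025. arXiv:2510.22667.
\bibitem{allenzhu} Z.~Allen-Zhu, Y.~Li, and Z.~Song. A convergence theory for deep learning via over-parameterization. In \emph{ICML}, 2019.
\bibitem{barboni} R.~Barboni, G.~Peyr\'e, and F.-X. Vialard. Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887, 2024.
\bibitem{bengio} Y.~Bengio, P.~Simard, and P.~Frasconi. Learning long-term dependencies with gradient descent is difficult. \emph{IEEE Trans. Neural Networks}, 5(2), 1994.
\bibitem{bock} H.~G. Bock and K.~J. Plitt. A multiple shooting algorithm for direct solution of optimal control problems. In \emph{IFAC World Congress}, 1984.
\bibitem{mac} M.~Carreira-Perpi\~n\'an and W.~Wang. Distributed optimization of deeply nested systems. In \emph{AISTATS}, 2014.
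\bibitem{chizat} L.~Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167, 2025.
\bibitem{combes} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.
\bibitem{cuchiero} C.~Cuchiero, M.~Larsson, and J.~Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.}, 2(3), 2020.
\bibitem{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20, 2020.
\bibitem{du} S.~Du, J.~Lee, H.~Li, L.~Wang, and X.~Zhai. Gradient descent finds global minima of deep neural networks. In \emph{ICML}, 2019.
\bibitem{gu} F.~Gu, A.~Askari, and L.~El~Ghaoui. Fenchel lifted networks: A Lagrange relaxation of neural network training. In \emph{AISTATS}, 2020. arXiv:1811.08039.
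\bibitem{he} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Identity mappings in deep residual networks. In \emph{ECCV}, 2016.
\bibitem{innocenti26} F.~Innocenti, E.~M. Achour, and R.~Bogacz. On the infinite width and depth limits of predictive coding networks. arXiv:2602.07697, 2026.
\bibitem{innocenti24} F.~Innocenti, E.~M. Achour, R.~Singh, and C.~L. Buckley. Only strict saddles in the energy landscape of predictive coding networks? In \emph{NeurIPS}, 2024.
\bibitem{kim} S.~Kim \emph{et al.} Simulation-free training of neural ODEs on paired data. In \emph{NeurIPS}, 2024.
\bibitem{li} J.~Li, C.~Fang, and Z.~Lin. Lifted proximal operator machines. In \emph{AAAI}, 2019. arXiv:1811.01501.
\bibitem{noprop} Q.~Li, Y.~W. Teh, and R.~Pascanu. NoProp: Training neural networks without back-propagation or forward-propagation. arXiv:2503.24322, 2025.
\bibitem{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. In \emph{ICLR}, 2023.
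\bibitem{liu} X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. In \emph{ICLR}, 2023.
\bibitem{scaling} P.~Marion, A.~Fermanian, G.~Biau, and J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.
\bibitem{marion} P.~Marion, Y.-H. Wu, M.~E. Sander, and G.~Biau. Implicit regularization of deep residual networks towards neural ODEs. In \emph{ICLR}, 2024. arXiv:2309.01213.
\bibitem{na} S.~Na, S.~Shin, M.~Anitescu, and V.~M. Zavala. On the convergence of overlapping Schwarz decomposition for nonlinear optimal control. \emph{IEEE Trans. Automatic Control}, 67(11), 2022.
\bibitem{shamir} O.~Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. In \emph{COLT}, 2019.
\bibitem{taylor} G.~Taylor, R.~Burmeister, Z.~Xu, B.~Singh, A.~Patel, and T.~Goldstein. Training neural networks without gradients: A scalable ADMM approach. In \emph{ICML}, 2016.
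\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{whittington} J.~C.~R. Whittington and R.~Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. \emph{Neural Computation}, 29(5), 2017.
\bibitem{zach} C.~Zach and V.~Estellers. Contrastive learning for lifted networks. In \emph{BMVC}, 2019. arXiv:1905.02507.
\bibitem{zeng} J.~Zeng, T.~T.-K. Lau, S.~Lin, and Y.~Yao. Global convergence of block coordinate descent in deep learning. In \emph{ICML}, 2019.
\bibitem{fixup} H.~Zhang, Y.~N. Dauphin, and T.~Ma. Fixup initialization: Residual learning without normalization. In \emph{ICLR}, 2019.
\bibitem{zb} Z.~Zhang and M.~Brand. Convergent block coordinate descent for training Tikhonov regularized deep neural networks. In \emph{NIPS}, 2017. arXiv:1711.07354.
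\end{thebibliography}
}
\end{document}
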